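# The Cost of Exact Pose Averaging in Camera Networks under Imperfect Visibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a camera network must store and transmit to average exactly the poses measured by the cameras that see a target. By an average we mean any smooth symmetric function of nearby poses that returns their common value when they coincide. Every average defines an affine connection, and we show that its curvature obstructs distributed computation. First, no smooth, time-invariant, exponentially stable consensus flow whose only states are orientations converges to an average of the initial measurements on $SO(3)$, provided that every camera is at least three hops from some seeing camera. Second, we consider terminating schemes with $C^1$ real messages and at least four seeing cameras on each side of a link. Delivering an average across the link takes at least four numbers on $SO(3)$. On $SE(3)$ it takes at least eight if the average is independent of the world and object frames. Both bounds are sharp, and among analytic frame-independent averages only the quaternion and dual quaternion means attain them. Third, in the same model, the cost of the Riemannian mean of rotations grows linearly with the number of seeing cameras on the smaller side.

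## 1. Introduction

Cameras observing one object obtain slightly different poses, and some obtain none because their view is blocked. For positions, linear consensus reconciles the measurements: each camera stores and transmits one position, and the network finds the exact mean. A basic question for visual sensor networks is whether poses can be averaged at the same price.

Hatanaka and Fujita (2011) introduced the networked visual motion observer, in which neighbors exchange one pose. Hatanaka, Nishi and Fujita (2012) extended it to networks with blind cameras. Their motivation was that linear consensus does not apply to poses, while averaging algorithms on manifolds need too many iterations to follow a moving target. Their guarantees are approximate.

Other methods also give something up. Riemannian consensus (Tron et al., 2013) reaches agreement, but generally not on the Riemannian mean. Exact methods use inner consensus loops (Tron et al., 2008, 2011), auxiliary variables in an ambient space (Sarlette and Sepulchre, 2009), or gradient tracking (Kraisler et al., 2023). We are not aware of lower bounds showing whether such overhead is necessary, or whether a different notion of average would avoid it.

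In this paper, we prove such bounds and optimize over the average as well as the algorithm. Under a mild condition on the graph, smooth, exponentially stable protocols whose only states are orientations miss every average on $SO(3)$ (Theorem 1). For terminating $C^1$ schemes with four or more seeing cameras on each side of a link, we determine the least number of reals that must cross it (Theorem 2). We identify the only analytic frame-independent average with the least delivery cost (Theorem 3), and we find the cost of the two customary means (Theorem 4).

Our message model and the use of mixed derivatives come from Abelson (1980) and Luo and Tsitsiklis (1991). Hendrickx et al. (2010) study network computability for discrete data. Axiomatic characterizations of means were given by Aczél (1948) on the line and by Galperin (1993) in constant curvature. Attaching a connection to a smooth operation is a classical idea of web geometry (Akivis and Shelekhov, 1992), and Pennec (2019) computes curvature terms in the expansion of the Riemannian mean. The optimal means themselves are well known (Kavan et al., 2008; Hartley et al., 2013). Our contribution is the lower bounds and the uniqueness.

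## 2. Problem Statement

### 2.1 Situation under Consideration

Cameras $\mathcal V=\{1,\dots,n\}$ communicate over a connected undirected graph with neighbor sets $\mathcal N_i$. The cameras in $\mathcal V_f=\{1,\dots,N\}$, $N\ge3$, see the target. We put $\delta_i=1$ for these and $\delta_i=0$ for the others.

Camera $i\in\mathcal V_f$ has a measurement $x_i$ in a manifold $M$ of dimension $d$. The main cases are $M=SO(3)$ and $M=SE(3)$, with poses expressed in the world frame. Image processing is not modeled. Sums without a range are over $\mathcal V_f$, and in a chart we write $\bar x=\frac1N\sum x_i$.

### 2.2 Averages on SO(3) and SE(3)

**Definition 1.** An *average* is a $C^\infty$ map $\mu$ from a neighborhood of the diagonal of $M^N$ to $M$ that is invariant under permutations and satisfies $\mu(x,\dots,x)=x$. On $SO(3)$ or $SE(3)$, it is *frame-independent* if
$$\mu(gx_1h,\dots,gx_Nh)=g\,\mu(x_1,\dots,x_N)\,h$$
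for all $g,h$. It is *left-invariant* if this holds for $h=I$.

Here $g$ changes the world frame and $h$ changes the object frame.

To treat both groups together, let $\mathbb A=\mathbb R$ and $s=1$ for $SO(3)$. For $SE(3)$, let $\mathbb A=\mathbb R+\iota\mathbb R$ with $\iota^2=0$, and $s=2$. Thus $d=3s$. The Lie algebra is $\mathfrak g=\mathbb A^3$ with the cross product, and $\mathbb R^3\subset\mathfrak g$ consists of the rotations about the origin. We write $\langle\cdot,\cdot\rangle$ for the $\mathbb A$-bilinear dot product. The *primal part* of a quantity is obtained by setting $\iota=0$.

We use three examples.

- The *Riemannian mean* $\mu_{\rm R}$ minimizes the sum of squared geodesic distances.
- The *Euclidean mean* $\mu_{\rm E}$ (Moakher, 2002), used by Hatanaka et al. (2012), averages the positions and projects the sum of the rotation matrices onto $SO(3)$. On $SE(3)$ it is only left-invariant.
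- The *quaternion mean* $\mu_{\rm q}$ represents a pose by a unit quaternion $q(x)\in\mathbb A^4$. For position $p$ and rotation quaternion $r$, this is $r+\frac\iota2pr$. If the rotations differ pairwise by less than $\pi/2$, choose signs so that the primal parts have positive inner products. Then
$$q(\mu_{\rm q})=S/\sqrt{\langle S,S\rangle},\qquad S=\sum q(x_i).\tag{1}$$

The average $\mu_{\rm q}$ is analytic and frame-independent. On $SE(3)$ it is known as dual quaternion blending.

### 2.3 Communication Model

A *pose-only protocol* is a system on $M^n$ of the form
$$\dot x_i=F_i\big(x_j:\ j\in\mathcal N_i\cup\{i\}\big),\qquad i\in\mathcal V,\tag{2}$$
or an iteration $x_i^+=F_i(\cdots)$ with the same dependence. The $F_i$ are smooth, and every agreement state is an equilibrium. Seeing cameras start at their measurements, and blind cameras start at arbitrary nearby values. The $F_i$ may be designed with full knowledge of the graph and of $\mathcal V_f$.

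The protocol is *exponentially stable at* $o\in M$ if its linearization at $(o,\dots,o)$ is asymptotically stable modulo the agreement subspace. Trajectories from nearby initial states $x$ then converge to a common value, denoted by $L(x)$.

Our second model allows unlimited memory. Cut the network into two sides, with seeing cameras $A$ and $B$, where $|A|=k\ge1$ and $|B|=l\ge1$. Communication within a side is free.

A *local scheme* on an open set $\Omega_A\times\Omega_B$ of measurements is a finite sequence of real messages $\tau_1,\dots,\tau_m$ across the cut. Each message is a $C^1$ function of the sender's measurements and the earlier messages. The scheme *delivers* $\mu$ if $\mu$ is a function of $(x_B,\tau)$. It *shares* $\mu$ if $\mu$ is also a function of $(x_A,\tau)$.

**Definition 2.** The *delivery cost* $\mathsf D(\mu)$ is the least $m$ such that local schemes with at most $m$ messages deliver $\mu$ around a dense set of points of some neighborhood of the diagonal. The *one-way cost* $\mathsf D^\to(\mu)$ allows only $A$ to send. The *sharing cost* $\mathsf S(\mu)$ requires the schemes to share $\mu$.

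Different schemes may be used in different regions, so discrete information such as signs, charts and visibility is free. Costs are counted per set of measurements.

## 3. Exact Averaging Mechanism

### 3.1 Review of Previous Works

Riemannian consensus is the pose-only protocol
$$\dot x_i=\sum_{j\in\mathcal N_i}\log_{x_i}x_j.\tag{3}$$
The mutual feedback term of the networked visual motion observer, taken alone, is another. The full observer and gradient tracking keep using the measurements and do not terminate, so they belong to neither model.

### 3.2 Exact Averaging under Imperfect Visibility

The auxiliary-variable idea of Sarlette and Sepulchre (2009), applied to (1), gives
$$\dot z_i=\sum_{j\in\mathcal N_i}(z_j-z_i),\qquad z_i(0)=\delta_i\,q(x_i)\in\mathbb A^4.\tag{4}$$
Every $z_i$ converges to $S/n$, whose normalization represents $\mu_{\rm q}$. Blind cameras follow the same rule, and no camera needs to know $N$. Signs can be aligned locally, because nonzero nonnegative combinations of consistently signed $q(x_i)$ have primal parts with positive inner products. The state is a pose together with $s$ further numbers.

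On a spanning tree, passing partial sums of $S$ terminates with the exact result. Across any cut, sending $S_A=\sum_{i\in A}q(x_i)$ gives
$$\mathsf D(\mu_{\rm q})\le\mathsf D^\to(\mu_{\rm q})\le4s.$$
On $SE(3)$, seven numbers deliver the left-invariant average formed by the quaternion mean of the rotations and the mean of the positions.

Sharing takes at most $2d+1$ numbers. On $SO(3)$, $A$ sends $S_A$ and $B$ returns the mean. On $SE(3)$, write $S=S'+\iota S''$. The mean has rotation $r=S'/|S'|$ and position $p=2\,{\rm Im}(S''r^{-1})/|S'|$. So $A$ sends $S'_A$, $B$ returns $r$, $A$ sends ${\rm Im}(S''_Ar^{-1})$, and $B$ returns $p$. The total is $4+3+3+3=13$.

## 4. Limits on Averaging Performance

### 4.1 Curvature of an Average

**Lemma 1.** *Every average determines a torsion-free affine connection on $M$. Take a chart centered at $o$ in which its Christoffel symbols vanish at $o$. Then*
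$$N\mu(x)=\sum x_i+\tfrac16\sum C(x_i,x_i,x_i)+\tfrac12\sum Q_{\bar x}(x_i,x_i)+c_3(\bar x)+O(|x|^4).\tag{5}$$
*Here $C$ is symmetric trilinear, $c_3$ is cubic, and $Q_w(u,v)$ is trilinear and symmetric in $u,v$. The curvature at $o$ is*
$$R(w,u)v=Q_w(u,v)-Q_u(w,v).\tag{6}$$

The term $Q$ describes how the spread of one group of measurements changes the influence of the others. By (6), it cannot vanish where the curvature is nonzero.

**Lemma 2.**

*(i) The connection of $\mu_{\rm R}$ is the Levi-Civita connection.*

*(ii) No average on $SO(3)$, and no left-invariant average on $SE(3)$, has a flat connection.*

*(iii) If $\mu$ is frame-independent, then (5) holds in exponential coordinates at $I$, and*
$$R(w,u)\zeta=\tfrac14\big(\langle u,\zeta\rangle w-\langle w,\zeta\rangle u\big).$$
*There are $\mathbb R$-linear maps $\alpha,\beta:\mathbb A\to\mathbb A$ with $\alpha-\beta=\frac14{\rm id}$ such that, for orthogonal $w,u\in\mathbb R^3$ and all $\zeta\in\mathfrak g$,*
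$$Q_w(u,\zeta)=\alpha(\langle u,\zeta\rangle)\,w+\beta(\langle w,\zeta\rangle)\,u.\tag{7}$$
*If such $w,u$ are nonzero, the real rank of $Q_w(u,\cdot)$ is ${\rm rk}\,\alpha+{\rm rk}\,\beta\ge s$.*

*Proof of Lemmas 1 and 2.* See Appendix A.

### 4.2 Main Results

**Theorem 1.** *Let $\mu$ be an average with nonzero curvature at $o$, and let a pose-only protocol be exponentially stable at $o$. Suppose that every camera is at graph distance at least three from some seeing camera (at least five in discrete time). Then there is $c>0$ such that, in a chart centered at $o$ and for all small $\varepsilon$,*
$$\sup_{|x|\le\varepsilon}\big|L(x)-\mu(x_1,\dots,x_N)\big|\ge c\,\varepsilon^3.$$

*Proof.* See Appendix B.

By Lemma 2, the theorem applies at some point to every average on $SO(3)$. The one extra state in (4) therefore cannot be removed.

When all cameras see the target, (3) has error $O(\varepsilon^3)$, so the exponent is sharp. On such networks satisfying the distance condition, an exponentially stable pose-only protocol can compute the Riemannian mean of all sufficiently close measurements if and only if $M$ is flat.

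**Theorem 2.** *Let $k\ge4$.*

*(i) If the connection of $\mu$ is not flat, then $\mathsf D(\mu)\ge d+1$. The least delivery cost is $4$ among all averages on $SO(3)$, and $7$ among left-invariant averages on $SE(3)$.*

*(ii) The least delivery cost of a frame-independent average is $4$ on $SO(3)$ and $8$ on $SE(3)$.*

*(iii) If also $l\ge4$, the least sharing cost of a frame-independent average is $7$ on $SO(3)$ and $13$ on $SE(3)$.*

*Proof.* See Appendix C.

By (iii), one pose's worth of numbers in each direction cannot share a frame-independent average, however the numbers are chosen or interleaved.

**Theorem 3.** *Let $k\ge4$ and $l\ge2$. If $\mu$ is a real-analytic frame-independent average with $\mathsf D(\mu)=4s$, then $\mu=\mu_{\rm q}$ near the diagonal.*

*Proof.* See Appendix D.

The theorem concerns one fixed $N$. It assumes neither associativity nor that $\mu$ minimizes a cost function.

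**Theorem 4.**

*(i) If $k\ge4$, then $\mathsf D^\to(\mu_{\rm E})$ equals $9$ on $SO(3)$ and $12$ on $SE(3)$.*

*(ii) On $SO(3)$, we have $\mathsf D^\to(\mu_{\rm R})=3k$ and*
$$\tfrac12\big(\min(k,l)-5\big)\le\mathsf D(\mu_{\rm R})\le3\min(k,l+1).$$
*The lower bounds also hold for every average on $SE(3)$ whose rotation is the Riemannian mean of the rotations.*

*Proof.* See Appendix E.

Thus a one-way scheme for the Riemannian mean cannot improve on forwarding all measurements. Interaction saves at most a constant factor over forwarding the smaller side's measurements, once that side is large.

The one-way bound $4s$ also survives approximation and nonsmooth messages.

**Proposition 5.** *Let $\mu$ be frame-independent and $k\ge2$. There is $c>0$ such that, for all small $\varepsilon$, every continuous message $T(x_A)\in\mathbb R^{4s-1}$ and every decoder $\Phi$ satisfy, in exponential coordinates,*
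$$\sup_{|x|\le\varepsilon}\big|\Phi(T(x_A),x_B)-\mu(x)\big|\ge c\,\varepsilon^3.$$

*Proof.* See Appendix F.

## 5. Verification through an Example

On $SO(3)$, take $x_1=\exp(\theta u)$, $x_2=\exp(-\theta u)$ and $x_3=\exp(\phi w)$, with unit vectors $u,w$. The midpoint of the first two measurements is $I$ for all small $\theta$. Let $\sigma$ be the derivative of the mean in the direction $w$ with respect to $\phi$ at $\phi=0$.

Each of our three means minimizes a sum of terms $\rho(\text{angle})$, where $\rho'(\theta)$ is $2\sin\frac\theta2$, $\sin\theta$ or $\theta$. The Hessian of a term is $\rho''$ radially and $\frac12\rho'\cot\frac\theta2$ transversally. Implicit differentiation gives the following values.

| Mean | $1/\sigma$ for $u\parallel w$ | $1/\sigma$ for $u\perp w$ | $(\alpha,\beta)$ |
|---|---|---|---|
| $\mu_{\rm q}$ | $1+2\cos\frac\theta2$ | $1+2\cos\frac\theta2$ | $(\frac14,0)$ |
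| $\mu_{\rm E}$ | $1+2\cos\theta$ | $2+\cos\theta$ | $(\frac12,\frac14)$ |
| $\mu_{\rm R}$ | $3$ | $1+\theta\cot\frac\theta2$ | $(\frac16,-\frac1{12})$ |

The last column follows from (5), which gives $\sigma=\frac13+\frac{\theta^2}9\langle Q_w(u,u),w\rangle+o(\theta^2)$. The inner product is $\alpha+2\beta$ in the parallel case and $\alpha$ in the perpendicular case.

Every row has $\alpha-\beta=\frac14$, as Lemma 2 requires, so the midpoint is never a sufficient summary of the pair. Only in the first row is the missing information a single number, namely $\theta$.

## 6. Conclusion

We have shown that the curvature of an average obstructs exact pose-only consensus and forces additional messages in terminating schemes. For frame-independent averages, delivery requires one extra number for orientations and two for poses. In the analytic class, only the quaternion and dual quaternion means achieve this, and they accommodate blind cameras with no change of procedure. Our bounds do not address the convergence rate of observers that keep using their measurements, or coding across successive frames.

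## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** In a chart, fix $\bar x$ and expand $\mu$ in $v_i=x_i-\bar x$. A symmetric polynomial in several vectors is a polynomial in their power sums. Since $\sum v_i=0$, we obtain
$$\mu=\bar x+\frac1{2N}\sum\Gamma_{\bar x}(v_i,v_i)+\frac1{6N}\sum C_{\bar x}(v_i,v_i,v_i)+O(|v|^4).$$
The symmetric maps $\Gamma$ and $C$ are unique and smooth in $\bar x$, as the choices $v=(u,-u,0,\dots)$ and $v=(u,u,-2u,0,\dots)$ show.

Under a change of chart $\chi$, comparison of second-order terms gives
$$\tilde\Gamma(\chi'v,\chi'v)=\chi'\,\Gamma(v,v)-\chi''(v,v).$$
This is the transformation law of Christoffel symbols.

Now suppose $\Gamma_0=0$. Put $C=C_0$ and
$$Q_w(u,v)=(\partial_w\Gamma)_0(u,v)-C(w,u,v).$$
Substituting $v_i=x_i-\bar x$ gives (5). Since $R(w,u)v=(\partial_w\Gamma)(u,v)-(\partial_u\Gamma)(w,v)$ at $o$, symmetry of $C$ gives (6). ∎

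**Proof of Lemma 2.** (i) Insert $\log_px=x-p+\frac12\Gamma_p(x-p,x-p)+O(|x-p|^3)$ into $\sum\log_px_i=0$.

(ii) A flat torsion-free connection on $SO(3)$ lifts to the simply connected sphere $S^3$. There it has a nowhere-zero parallel one-form. This form is closed, so it equals $df$ for some $f$. But $df$ vanishes at a maximum of $f$, a contradiction.

For $SE(3)$, the claim is a case of a theorem of Helmstetter (1979), and we include a proof. A left-invariant average has a left-invariant connection $\nabla$. If $\nabla$ is flat, then
$$x\mapsto\begin{pmatrix}\nabla_x&x\\0&0\end{pmatrix}$$
is a representation of $\mathfrak g$. It integrates to an affine action of $SU(2)\ltimes\mathbb R^3$ on $\mathfrak g$.

Since $[\mathfrak g,\mathfrak g]=\mathfrak g$, this action and the adjoint action both preserve volume. Hence the polynomial $P(z)=\det(x\mapsto\nabla_xz+x)$ is constant on orbits. As $P(0)=1$, the orbit of $0$ is open, so $P\equiv1$. However, the compact subgroup $SU(2)$ has a fixed point, and $P$ vanishes there.

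(iii) Conjugation acts linearly in exponential coordinates, so the coefficients of the expansion are Ad-invariant. Let $x\in\mathfrak g$ have nonzero primal part. The half-turn about its screw axis fixes $x$. Half-turns about lines meeting that axis at right angles send $x$ to $-x$. All of these fix $\Gamma_0(x,x)$, and their only common fixed vector is zero. By density, $\Gamma_0=0$.

The connection therefore agrees at $I$ with the connection $\nabla_XY=\frac12[X,Y]$. By left-invariance, they agree everywhere. Its curvature is $-\frac14(w\times u)\times\zeta$, which is the stated formula.

Under rotations, $\mathfrak g$ consists of $s$ copies of $\mathbb R^3$. Every $SO(3)$-invariant four-tensor is a combination of the three products of inner products. Thus, for all $w,u\in\mathbb R^3$,
$$Q_w(u,\zeta)=\alpha(\langle u,\zeta\rangle)w+\beta(\langle w,\zeta\rangle)u+\langle w,u\rangle\gamma(\zeta),$$
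with $\mathbb R$-linear $\alpha,\beta,\gamma$. Equation (6) gives $\alpha-\beta=\frac14{\rm id}$.

For nonzero orthogonal $w,u$, the map $\zeta\mapsto(\langle u,\zeta\rangle,\langle w,\zeta\rangle)$ is onto $\mathbb A^2$. The rank in (7) is therefore ${\rm rk}\,\alpha+{\rm rk}\,\beta\ge{\rm rk}(\alpha-\beta)=s$. ∎

## Appendix B. Proof of Theorem 1

Use the chart of Lemma 1. Suppose that the supremum is $o(\varepsilon^3)$ along a sequence $\varepsilon\to0$. Let $\varphi_t$ be the flow of (2), and let $J$ be the linearization of $F$.

Since $L\circ\varphi_t=L$, the function $\mu\circ\varphi_t-\mu$ is $o(\varepsilon^3)$ on balls of radius proportional to $\varepsilon$, for each $t\in[0,1]$. Its Taylor polynomial of degree three therefore vanishes. Differentiating in $t$ shows the same for $d\mu\cdot F$.

The linear terms give $\sum(Jx)_i=0$. By (5), the cubic terms then give
$$\sum F_i^{(3)}(x)+\tfrac12\sum C(x_i,x_i,(Jx)_i)+f_{\bar x}(x)=0,\tag{8}$$
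where $F_i^{(3)}$ is the cubic part of $F_i$ and
$$f_w(x)=\sum Q_w(x_i,(Jx)_i).$$

Fix $h\in\mathcal V$ and choose $j\in\mathcal V_f$ at distance at least three from $h$. Each term in the first two sums of (8) involves only one closed neighborhood, so none involves both $j$ and $h$. The same is true of $f_w$ for fixed $w$. Differentiate (8) in $x_j$ along $w$ and in $x_h$ along $w'$. This gives
$$\partial_hf_w(x)\,w'+\delta_h\,\partial_jf_{w'}(x)\,w=0.$$

Every monomial of $f_w$ involves one camera or two adjacent cameras. The two terms above are therefore linear functions of the disjoint sets of variables indexed by $\mathcal N_h\cup\{h\}$ and $\mathcal N_j\cup\{j\}$. Both must vanish. Since $h$ was arbitrary, $f_w\equiv0$.

It follows that $E_w(x)=\sum Q_w(x_i,x_i)$ is conserved by $\dot x=Jx$. Start this system at $(u,-u,0,\dots,0)$. It converges to agreement and preserves $\bar x=0$, so it converges to zero. Hence $2Q_w(u,u)=0$ for all $u,w$. By (6) the curvature vanishes at $o$, a contradiction.

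In discrete time, apply the same argument to $\mu\circ F-\mu$. Again $J$ preserves $\bar x$. The cubic part consists of terms involving single closed neighborhoods, plus $f_{\bar x}(x)$ with $f_w=\frac12(E_w\circ J-E_w)$. Monomials of $f_w$ now involve cameras at distance at most two, so distance five makes the two sets of variables disjoint. The rest is unchanged. ∎

For the sharpness claim, let $N=n$ and use in (3) the logarithm of the connection of $\mu$. In our chart, $N\partial_i\mu=I+O(\varepsilon^2)$ and $\log_{x_i}x_j=x_j-x_i+O(\varepsilon^2|x_j-x_i|)$. Thus $\frac d{dt}\mu=O(\varepsilon^2\max_{i,j}|x_i-x_j|)$. The maximum decays exponentially from $O(\varepsilon)$, so the total drift is $O(\varepsilon^3)$. On a flat Riemannian manifold, (3) is linear consensus in Euclidean coordinates and is exact.

## Appendix C. Proof of Theorem 2

We first record the standard rectangle property of communication schemes.

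**Lemma 3.** *Every nonempty open subset of the domain of a local scheme contains a product open set on which, after redundant messages are deleted, the differentials $d\tau_t$ are independent. There, the level sets of $(\tau_1,\dots,\tau_t)$ are locally products $X_t\times Y_t$ of $C^1$ submanifolds. Their codimensions are the numbers of these messages sent by $A$ and by $B$.*

*Proof.* Proceed by induction on $t$. If $d\tau_t$ is independent of the earlier differentials at some point, shrink to a neighborhood of that point. Otherwise $\tau_t$ is locally a $C^1$ function of the earlier messages, and both sides can compute it without sending it.

Once the values of the messages are fixed, each message imposes one equation on its sender's measurements alone. The differential of this equation differs from $d\tau_t$ by a combination of earlier differentials. The equations are therefore independent. ∎

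Put $Z=\{\xi\in(\mathbb R^d)^A:\sum_{i\in A}\xi_i=0\}$.

**Lemma 4.** *Fix a chart as in Lemma 1 and any $x^0\in(\mathbb R^d)^N$. There are integers $a\ge d$ and $b\ge0$ with $a+b\le\mathsf D(\mu)$, a subspace $K\subset Z$ of codimension $a-d$, and a subspace $H\subset\mathbb R^d$ of codimension at most $b$, such that*
$$\sum_{i\in A}Q_w(x_i^0,\xi_i)=0\qquad(w\in H,\ \xi\in K).\tag{9}$$
*Local schemes in which $A$ sends $a$ messages and $B$ sends $b$ exist arbitrarily near $(o,\dots,o)$. With $\mathsf D^\to$ in place of $\mathsf D$, one can take $b=0$.*

*Proof.* Choose points $x^\varepsilon=\varepsilon x^0+o(\varepsilon)$, with $\varepsilon\to0$, at which Lemma 3 applies. Let $X\times Y$ be the final level set through $x^\varepsilon$. Pass to a subsequence on which the codimensions $a,b$ are constant and the tangent spaces converge, say to $K$ and $K'$.

For each $y\in Y$, the function $\mu(\cdot,y)$ is constant on $X$. Differentiating along $X$ and then along $Y$ gives
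$$d\mu(\xi)=0,\qquad d^2\mu(\xi,\eta)=0\qquad(\xi\in TX,\ \eta\in TY).$$
The first equation implies $K\subset Z$ in the limit.

Since (5) has no quadratic term, $\varepsilon^{-1}Nd^2\mu(x^\varepsilon)$ converges to the second derivative of the cubic part at $x^0$. For $\xi\in Z$ and $\eta$ supported on $B$, this gives
$$\varepsilon^{-1}N\,d^2\mu(x^\varepsilon)(\xi,\eta)\longrightarrow\sum_{i\in A}Q_{\bar\eta}(x_i^0,\xi_i).\tag{10}$$
Take $H=\{\bar\eta:\eta\in K'\}$. ∎

The upper bounds in Theorem 2 were given in Section 3.2. We now prove the lower bounds.

**(i)** If $\mathsf D(\mu)\le d$, then Lemma 4 gives $K=Z$ and $H=\mathbb R^d$. Taking $x^0=(u,0,\dots)$ and $\xi=(\zeta,-\zeta,0,\dots)$ yields $Q_w(u,\zeta)=0$. This holds at every $o$, so the connection is flat. The statements about the two groups follow from Lemma 2(ii).

**(ii)** Let the first four entries of $x^0_A$ be $e_1,e_2,e_3,0\in\mathbb R^3$. For $u=(u_1,u_2,u_3)\in\mathbb R^3$ and $\zeta\in\mathfrak g$, put
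$$\xi=\big(u_1\zeta,\ u_2\zeta,\ u_3\zeta,\ -(u_1+u_2+u_3)\zeta,\ 0,\dots\big)\in Z.\tag{11}$$
The sum in (9) is then $Q_w(u,\zeta)$.

If $b\ge3$, then $a+b\ge3s+3>4s$. If $b\le2$, then $H$ contains a nonzero $w\in\mathbb R^3$. Choose a nonzero $u\in\mathbb R^3$ orthogonal to $w$. By (9), the rank of $Q_w(u,\cdot)$ is at most $a-d$. By Lemma 2(iii), it is at least $s$. Thus $a\ge4s$.

This proves $\mathsf D(\mu)\ge4s$. It also shows that equality forces $(a,b)=(4s,0)$.

**(iii)** Suppose $\mathsf S(\mu)\le2d$. Let both $x_A^0$ and $x_B^0$ begin with $e_1,e_2,e_3,0$, and choose $x^\varepsilon$ as in Lemma 4. Both $\partial_A\mu$ and $\partial_B\mu$ have rank $d$ there, so each side sends exactly $d$ messages. After passing to a subsequence and exchanging the sides if necessary, we may assume that $A$ sends first.

By dimension, $TX=\ker\partial_A\mu$ near $x^\varepsilon$. Hence $d\tau_1=\lambda\,\partial_A\mu$ for a nonzero covector $\lambda(x)$. The left side is independent of $x_B$, so $\lambda$ is smooth in $x_B$. Differentiating in $x_B$ gives
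$$\lambda\,d^2\mu(\xi,\eta)=0$$
for all $\xi\in\ker\partial_A\mu$ and all $\eta$ supported on $B$.

Normalize $\lambda$ and pass to the limit. The kernels converge to $Z$. By (10) and (11), a nonzero real covector annihilates $Q_w(u,\zeta)$ for all $w,u\in\mathbb R^3$ and $\zeta\in\mathfrak g$. By (6), it annihilates $R(w,u)\zeta$. But for orthonormal $w,u$ and $\sigma\in\mathbb A$, we have $R(w,u)(\sigma u)=\frac14\sigma w$. These vectors span $\mathfrak g$, a contradiction. ∎

## Appendix D. Proof of Theorem 3

Let $O$ be a small ball about $I$ in exponential coordinates, and let $1,2\in A$. We write $\partial_{12}$ for the differential in $(x_1,x_2)$.

**Step 1: a pair of measurements has a summary of dimension $4s$.** By Appendix C(ii), a one-way scheme of length $4s$ exists on some open subset of $O^N$. There, the components of $\partial_A\mu$ and all their $x_B$-derivatives span at most $4s$ dimensions. This is a condition on minors, so analyticity extends it to $O^N$. By symmetry and $l\ge2$, we obtain:

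> $(*)$ For any $j,j'\ge3$, the components of $\partial_{12}\mu$ and all their derivatives in $x_j,x_{j'}$ span at most $4s$ dimensions.

Let $W_j(x)$ be the span of the components of $\partial_{12}\mu$ and their first derivatives in $x_j$. This space of covectors does not depend on the charts.

Evaluate it at $x=(u,-u,0,\dots,0)$, where $u=\varepsilon u'$, $\varepsilon\to0$ and $u'\to e_3$. By (5), its suitably scaled generators converge to the components of
$$\xi_1+\xi_2\qquad\text{and}\qquad Q_w(e_3,\xi_1-\xi_2),\quad w\in\mathfrak g.$$
Taking $w=e_1,e_2$ in (7) shows that these have rank at least
$$3s+{\rm rk}\,\alpha+2\,{\rm rk}\,\beta\ \ge\ 4s+{\rm rk}\,\beta.$$
By $(*)$, we must have $\beta=0$. The limiting rank is then exactly $4s$, with kernel
$$\{(\zeta,-\zeta):\langle e_3,\zeta\rangle=0\}.\tag{12}$$

From now on, take $\varepsilon$ small and $u'$ close to $e_3$. Near the corresponding points, every $W_j$ has dimension $4s$. By $(*)$, the $W_j$ all coincide, and their common value is closed under differentiation in every $x_j$, $j\ge3$. It is therefore locally independent of $x_3,\dots,x_N$.

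Its annihilator $\mathcal K$ is a distribution of rank $2s$ on pairs $(x_1,x_2)$. It is close to (12), and $\partial_{12}\mu$ vanishes on it. It is integrable, because the generators of $W_3$ are differentials of functions of $(x_1,x_2)$.

**Step 2: identification of $\mathcal K$.** Write $x_1=g\exp u$ and $x_2=g\exp(-u)$, and use tangent coordinates $(g^{-1}dg,du)$. We may define $\mathcal K$ for all nearby pairs as the annihilator of $W_3(x_1,x_2,g,\dots,g)$. It is then invariant under left translation, conjugation and exchange of the two cameras.

Write $u=\rho\hat u$, where $\rho\in\mathbb A$ is invertible and $\langle\hat u,\hat u\rangle=1$. The half-turn about the axis of $u$ acts as $+1$ on $\mathbb A\hat u$ and as $-1$ on $u^\perp$. Since $\mathcal K$ is invariant and close to (12), it lies in $u^\perp\oplus u^\perp$. It is the graph
$$g^{-1}dg=T\,du,\qquad du\in u^\perp,$$
of a small real-linear map $T$ on $u^\perp$.

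Let $\mathsf j\zeta=\hat u\times\zeta$. Invariance under screw motions about the axis shows that $T$ commutes with $\sigma\mathsf j$ for every $\sigma\in\mathbb A$. These maps generate the commutative algebra $\mathbb A[\mathsf j]$, over which $u^\perp$ is free of rank one. Hence $T=c+c'\mathsf j$ with $c,c'\in\mathbb A$.

Let $P$ be a half-turn about a line meeting the axis at a right angle. Combined with exchange of the cameras, it fixes the pair and acts on tangent vectors as $(P,-P)$. Thus $PT=-TP$. Since $P\mathsf j=-\mathsf jP$, we get $c=0$. Therefore $\mathcal K$ is given by
$$g^{-1}dg=\kappa\,u\times du,\qquad\langle u,du\rangle=0,$$
where $\kappa=c'/\rho$ is an Ad-invariant function of $u$.

A leaf of $\mathcal K$ is locally a graph over an adjoint orbit, on which $\kappa$ is constant. For $\zeta,\zeta'\in u^\perp$, the Maurer–Cartan equation on the leaf reads
$$0=2\kappa\,\zeta\times\zeta'+\kappa^2(u\times\zeta)\times(u\times\zeta')=\kappa\big(2+\kappa\langle u,u\rangle\big)\,\zeta\times\zeta'.$$
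The number $\kappa\langle u,u\rangle=c'\rho$ is small, so the factor in parentheses is invertible. Choosing $\zeta\times\zeta'=\hat u$ gives $\kappa=0$.

Thus, for every $v\in\mathfrak g$, the vector field $dg=0$, $du=v\times u$ annihilates $\mu$ on an open set. By analyticity and symmetry, this holds throughout $O^N$ and for every pair of cameras.

**Step 3: $d\mu$ factors through $dS$.** We have
$$q(x_1)+q(x_2)=2\cos\big(\tfrac12\sqrt{\langle u,u\rangle}\big)\,q(g),$$
so the same vector fields annihilate this sum.

Take $x\in O^N$ such that any three of the $q(x_i)$ have linearly independent primal parts. Such points are dense. Through $dq$, identify the tangent space at $x_i$ with $E_i=q(x_i)^\perp\subset\mathbb A^4$, and regard $\partial_i\mu$ as a real-linear map $\Lambda_i$ on $E_i$.

Since $E_i+E_j=\mathbb A^4$, the kernel of $d(q(x_i)+q(x_j))$ has dimension $2s$. It is therefore spanned by the vector fields of Step 2. It follows that $\Lambda_i=\Lambda_j$ on $E_i\cap E_j$.

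In particular, $\Lambda_1$ and $\Lambda_2$ extend to a single linear map $\Lambda$ on $\mathbb A^4$. For $j\ge3$, independence gives $E_j=(E_j\cap E_1)+(E_j\cap E_2)$, so $\Lambda$ also extends $\Lambda_j$. Hence $d\mu=\Lambda\,dS$.

**Step 4: conclusion.** Put $\nu=\mu_{\rm q}(x)$. For $h$ near $I$, the transformation $x_i\mapsto\nu h\nu^{-1}x_ih^{-1}$ fixes $S$, since $S$ is an $\mathbb A$-multiple of $q(\nu)$. It sends $\mu(x)$ to $\nu h\nu^{-1}\mu(x)h^{-1}$.

By Step 3, this expression has zero derivative at $h=I$. So $\nu^{-1}\mu(x)$ acts trivially in the adjoint representation. That representation is faithful for both groups, and hence $\mu(x)=\nu$. Continuity and left-invariance extend the equality to a neighborhood of the diagonal. ∎

## Appendix E. Proof of Theorem 4

**(i)** Sending the sum of the rotation matrices, and on $SE(3)$ also the sum of the positions, gives the upper bounds.

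On $SO(3)$, expanding (1) gives
$$N\mu_{\rm q}=\sum x_i-\tfrac1{24}\sum|x_i|^2x_i+\tfrac18\,\bar x\sum|x_i|^2-\tfrac N{12}|\bar x|^2\bar x+O(|x|^4).$$
With $y_i=\log(\mu^{-1}x_i)$, the two means satisfy $\sum(y_i-c|y_i|^2y_i)=O(|x|^5)$. Here $c=\frac1{24}$ for $\mu_{\rm q}$ and $c=\frac16$ for $\mu_{\rm E}$. Hence
$$N(\mu_{\rm E}-\mu_{\rm q})=-\tfrac18\sum|x_i-\bar x|^2(x_i-\bar x)+O(|x|^4).$$
For $\mu_{\rm E}$, this yields
$$Q_w(u,u)=\tfrac12|u|^2w+\tfrac12\langle w,u\rangle u.$$

As $w$ varies, the components of $Q_w$ span the six-dimensional space of symmetric bilinear forms on $\mathbb R^3$. By (11), they give six independent linear forms on $Z$ in (9). Lemma 4 with $b=0$ therefore gives $a\ge d+6$. On $SE(3)$, the same calculation applies in a product chart.

**(ii)** Lift the measurements to a small ball $O\subset S^3$. For $p\in S^3$ and $w\perp p$, define
$$h_{p,w}(x)=\langle\log_px,w\rangle=\frac{\theta}{\sin\theta}\langle x,w\rangle,\qquad\cos\theta=\langle p,x\rangle.$$
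This function is analytic away from $-p$. If $w\ne0$, it has no limit at $-p$. Analytic continuation gives:

> $(**)$ For distinct $p_j$, a finite sum $\sum_jh_{p_j,w_j}$ is constant on a nonempty open set only if every $w_j=0$.

*One-way schemes.* Suppose that $A$ sends fewer than $3k$ numbers. By Lemma 3, at some $x_A$ with distinct entries there is $\xi\ne0$ such that $\partial_A\mu\,\xi=0$ for all $x_B$ in an open set. As $x_B$ varies, $p=\mu(x)$ covers an open set.

Differentiate $\nabla_p\sum\frac12{\rm dist}^2(p,x_i)=0$ along $\xi$. This gives $\nabla_p\sum_{i\in A}h_{x_i,\xi_i}(p)=0$ on that open set, contradicting $(**)$. Sending $x_A$ attains $3k$.

*Interactive schemes.* For the upper bound, either $A$ sends $x_A$, or $B$ sends $x_B$ and $A$ returns the mean.

For the lower bound, take a local scheme of length at most $m$, reduced as in Lemma 3. The map sending $x$ to $x_B$ together with $A$'s messages is a submersion, so $\mu$ is locally a $C^1$ function of these. Let $B$ append the three coordinates of $\mu$ as messages, and reduce again.

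Let $t$ be the first index such that $d\mu$ lies in the span of $d\tau_1,\dots,d\tau_t$ on some nonempty open set. Shrink this set so that $d\mu$ is nowhere in the span of the first $t-1$ differentials. On each local rectangle $X_{t-1}\times Y_{t-1}$, the mean is then a nonconstant function of $\tau_t$. In particular, it depends only on the measurements of the side that sends $\tau_t$.

Let $I_0$ be the set of seeing cameras on the receiving side, and put $k'=|I_0|$. The receiver's factor of the rectangle has codimension at most $m$. Indeed, $A$ sends at most $m$ messages in all, and if $A$ sends $\tau_t$ then $t\le m$.

The mean takes infinitely many values $p$ on the rectangle. For each of them, the equation $\sum\log_px_i=0$ shows that $\sum_{i\in I_0}\log_px_i$ is constant on the receiver's factor.

Choose $r=\lfloor m/3\rfloor+1$ distinct values $p_j$. They give $3r>m$ scalar functions whose differentials lie in a conormal space of dimension at most $m$. Hence there is a unit vector $(w_1,\dots,w_r)$ such that
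$$dh(x_i)=0\quad\text{for all }i\in I_0,\qquad h=\sum_jh_{p_j,w_j}.\tag{13}$$
Such parameters exist for every $x_{I_0}$ in a nonempty open set.

We finish by counting dimensions, as in Sontag (2002). The parameters $(p_j,w_j)$ form an analytic manifold of dimension $6r-1\le2m+5$. For each parameter, $h$ is nonconstant by $(**)$, so its critical set has dimension at most two. The analytic set of parameters and measurements satisfying (13) thus has dimension at most $2m+5+2k'$. Its projection contains an open subset of $O^{k'}$, so $3k'\le2m+5+2k'$. This gives $\min(k,l)\le2m+5$.

Both lower bounds used only one local scheme. Fixing the positions in a local scheme on $SE(3)$ therefore proves the last assertion. ∎

## Appendix F. Proof of Proposition 5

Put $w=e_1$ and $u=e_2$. By Lemma 2(iii), $Q_w(u,\cdot)$ is injective on some $s$-dimensional subspace $E\subset\mathfrak g$. For $(\sigma,\zeta)$ in the unit sphere of $\mathfrak g\oplus E\cong\mathbb R^{4s}$, define
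$$x_A^\pm=\varepsilon\big(u\pm(\sigma+\zeta),\ -u\pm(\sigma-\zeta),\ 0,\dots,0\big).$$
By the Borsuk–Ulam theorem, $T(x_A^+)=T(x_A^-)$ for some $(\sigma,\zeta)$.

Let $\eta$ be the worst decoding error on a ball of radius $O(\varepsilon)$ containing all the data used here. We may assume $\eta\le\varepsilon^3$. The difference
$$\Delta(y)=N\big(\mu(x_A^+,y)-\mu(x_A^-,y)\big)$$
satisfies $|\Delta(y)|\le2N\eta$.

By (5), $\Delta(0)=4\varepsilon\sigma+O(\varepsilon^3)$. Thus $\sigma=O(\varepsilon^2)$ and $|\zeta|\to1$. Using (5) again,
$$\Delta(\varepsilon w,0,\dots,0)-\Delta(0)=\frac{4\varepsilon^3}{N}Q_w(u,\zeta)+O(\varepsilon^4).$$
Injectivity on $E$ gives $\eta\ge c\varepsilon^3$, with $c$ independent of $T$ and $\Phi$. Rescaling $\varepsilon$ completes the proof. ∎
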